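# Rule Orderings as Circuit Inputs: A Short Proof that Revising Logic Programs Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The order of a logic program's rules can affect its answers when the program uses the cut, or when only the first answer to each query is reported. Greiner proved that, in both situations, it is NP-complete to decide whether some ordering answers a given set of labeled queries correctly. He also proved that, unless P = NP, the best accuracy cannot be efficiently approximated within a factor of $n^\gamma$, for some $\gamma>0$. His proofs use separate reductions, and the second result depends on the PCP theorem. This paper obtains both results from one elementary reduction from satisfiability, in which every ordering of the rules evaluates the same Boolean circuit. The argument applies to every $\gamma<1$, and also when only a limited number of rules may be moved. Small changes to the construction give the corresponding results for ordering antecedents and for adding or deleting rules.

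**Keywords:** Theory Revision, Logic Programming, NP-Completeness, Hardness of Approximation

## 1 Introduction

A rule-based system that gives wrong answers may have the right rules in the wrong order. Given some queries and their correct answers, one would like to find the ordering that answers as many of them correctly as possible. The main result of Greiner [8] is that this form of *theory revision* is intractable, even approximately.

We prove that result by writing a circuit as a logic program. Each input has two clauses, whose relative order selects its value. Each gate has one clause, so no ordering can alter what it computes. We then let all but one of the queries ask for the circuit's output. These queries are all right or all wrong together, so even a very poor approximation to the best ordering reveals a satisfying assignment. The only outside result needed is the NP-hardness of satisfiability [4].

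Section 2 describes the programs considered. Section 3 states the main result, Theorem 1, and then extends it to the other three kinds of revision analyzed in [8]. Each theorem is followed by a sketch and proved in full in the appendix. The proof of Theorem 1 does not depend on the extensions.

### 1.1 Related Research

The closest work is Greiner's [8], which contains the simplest earlier proof that we know. For rule ordering, it reduces from 3SAT and Monotone 3SAT for the decision problem, from Exact Cover by 3-Sets for a limited number of moves, and from Maximum Independent Set for approximation. The last reduction needs the non-approximability of independent sets, which Arora et al. [2] derived from the PCP theorem. We take from [8] the devices that let a revision choose a bit, and the use of truth tables to combine first answers. The simplification lies in making the queries share one output. This creates the approximation gap directly, and one reduction then serves all three purposes.

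The other ingredients are also familiar. Proving non-approximability by building a gap into an NP-hardness reduction goes back to Sahni and Gonzalez [9]. Clocksin [3] discusses writing circuits as logic programs. The two-rail encoding that we use for deletions is a standard device from monotone circuit evaluation [6].

Argamon-Engelson and Koppel [1] reduce satisfiability to a revision problem with a single labeled example, much as we do. Their model lets the reduction declare parts of the theory unrevisable, whereas ours does not, and that result concerns neither ordering nor approximation. Governatori et al. [7] prove NP-completeness for revising rule priorities in defeasible logic. Comer and Tannen [5] study repairs that change the facts of a database so that a query returns a missing answer.

## 2 Framework

We use the model of [8]. A *theory* T is a list of clauses, executed as in Prolog: clauses are tried from top to bottom, and antecedents from left to right. It is *k-Horn* if no clause has more than $k$ literals. A goal that matches no clause, such as `fail`, fails. There are two *contexts*.

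### 2.1 Propositional Theories

In the *impure propositional* context, an antecedent may be `not(a)`, which succeeds when `a` fails and fails when `a` succeeds. It may also be the cut "`!`", which commits the current goal to the current clause. We say that `v` *returns* 1 if the goal `v` succeeds, and *returns* 0 if it fails. For example, given

```
x :- !, fail.      x.
```

`x` returns 0. If the two clauses are exchanged, it returns 1.

### 2.2 Predicate Calculus

In the *pure first-answer* context, clauses may contain variables, but neither `not` nor the cut. Only the first answer to a query counts. We say that `v` *returns* $z$ if the first answer to `v(Z)`, with `Z` unbound, is `Z` $=z$. Given

```
x(0).      x(1).
```

`x` again returns 0, or 1 if the clauses are exchanged.

## 3 Computational Complexity

An instance $I=\langle \mathrm T,S\rangle$ consists of a theory and a sample $S$ of queries, each labeled with its correct answer. Its size $|I|$ is its number of symbols. The *accuracy* $A(\mathrm T')$ of a theory $\mathrm T'$ is the fraction of $S$ that it answers correctly, and $\mathrm T'$ is *perfect* if $A(\mathrm T')=1$.

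Let $\Upsilon(\mathrm T)$ be the set of permitted revisions of T. We consider four choices:

- $\Upsilon^{Ord\text{-}Rules}$ permutes the clauses.
- $\Upsilon^{Ord\text{-}Antes}$ permutes the antecedents within clauses.
- $\Upsilon^{Add\text{-}Rules}$ appends clauses to the end of the theory.
- $\Upsilon^{Del\text{-}Rules}$ deletes clauses.

For the first two, $\Upsilon_K$ allows at most $K(|\mathrm T|)$ moves, each relocating one clause or one antecedent.

**Definition 1.** $\mathrm{DP}_{Perf}(\Upsilon)$ asks whether $\Upsilon(\mathrm T)$ contains a perfect theory. $\mathrm{MAX}(\Upsilon)$ asks for a most accurate theory $\mathrm T_{opt}\in\Upsilon(\mathrm T)$. An algorithm *approximates* $\mathrm{MAX}(\Upsilon)$ *within* $r$ if it returns a $\mathrm T'\in\Upsilon(\mathrm T)$ with $A(\mathrm T')\ge A(\mathrm T_{opt})/r$.

As in [8], we assume that the answers given by the permitted revisions can be computed in polynomial time. We use this only for membership in NP, and for the approximation claim about added clauses. The clauses that may be added can come from any class that contains the ground facts and respects this assumption.

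All our hard instances are non-recursive and function-free. They are 4-Horn, except for one 6-Horn construction in Theorem 3. Their queries are distinct atoms, and their samples are consistent, since a list of ground facts answers them all correctly. They therefore meet the restrictions under which the results of [8] are stated.

### 3.1 Ordering of Rules

**Theorem 1.** *Let $\Upsilon=\Upsilon^{Ord\text{-}Rules}$, and fix $0<\gamma<1$ and $\epsilon>0$. In each of the two contexts:*

1. *$\mathrm{DP}_{Perf}(\Upsilon)$ is NP-complete.*
2. *Unless P = NP, no polynomial-time algorithm approximates $\mathrm{MAX}(\Upsilon)$ within $|I|^\gamma$.*
3. *$\mathrm{DP}_{Perf}(\Upsilon_K)$ is NP-complete for every polynomial-time computable $K$ with $K(t)\ge t^\epsilon$.*

**Proof (sketch):** Take a circuit of NOR gates. Represent each input by a pair of clauses from Section 2, and each gate by one clause. Use $N$ queries that require the output to be 1, and one query that is always answered correctly. An ordering has accuracy 1 if it selects a satisfying assignment, and $1/(N+1)$ otherwise. Now take $N$ large. □

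The three parts imply Theorems 2, 5 and 3 of [8], respectively. As the number $n$ of rules is at most $|I|$, part 2 also excludes a factor of $n^\gamma$.

The query that is always answered correctly ensures that the large ratio does not come from dividing by zero. On instances whose initial theory has positive accuracy, as ours do, the range of $\gamma$ is best possible: leaving the theory unchanged already achieves the factor $|S|\le |I|$.

### 3.2 Ordering of Antecedents

**Theorem 2.** *All three parts of Theorem 1 hold for $\Upsilon=\Upsilon^{Ord\text{-}Antes}$.*

**Proof (sketch):** The propositional theory needs no change. In the first-answer context, a re-ordered gate could consult its truth table before reading its inputs. Two extra rows in the table make such a gate return an error value. □

### 3.3 Adding or Deleting Clauses

**Theorem 3.** *Let $\Upsilon$ be $\Upsilon^{Add\text{-}Rules}$ or $\Upsilon^{Del\text{-}Rules}$, and fix $0<\gamma<1$. In each context, $\mathrm{DP}_{Perf}(\Upsilon)$ is NP-hard and, unless P = NP, no polynomial-time algorithm approximates $\mathrm{MAX}(\Upsilon)$ within $|I|^\gamma$.*

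**Proof (sketch):** For additions, we arrange that a gate's answer is settled before any appended clause for it is tried. For deletions, we arrange that a damaged circuit may give no output, but cannot give an incorrect one. □

## 4 Contributions

One circuit construction accounts for both the NP-hardness and the non-approximability of rule ordering. It removes the dependence on the PCP theorem, and replaces an unspecified exponent by every exponent below 1. Table 1 compares the two treatments.

| Claim | Source of hardness in [8] | Here, from satisfiability |
|---|---|---|
| Perfect rule ordering | 3SAT, Monotone 3SAT (Thm. 2) | Theorem 1(1) |
| Approximate rule ordering | Independent Set and the PCP theorem (Thm. 5) | Theorem 1(2) |
| Limited number of rule moves | Exact Cover by 3-Sets (Thm. 3) | Theorem 1(3) |
| Antecedent ordering | All of the above (Thms. 6, 7) | Theorem 2 |
| Adding or deleting rules | 3SAT variants, Independent Set and the PCP theorem (Thm. 9) | Theorem 3 |

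*Table 1: The hardness theorems of [8] and their counterparts.*

## A Proofs

A *NOR circuit* $C$ is an acyclic network of $s$ nodes, one of which is the output $o$. Each node is an input $x$ or a gate $g=a\downarrow b$, where $a$ and $b$ are earlier nodes, possibly equal. A gate has value 1 exactly when both of its arguments have value 0. An assignment $\alpha$ to the inputs thus gives every node $v$ a value $\alpha(v)$, and it *satisfies* $C$ if $\alpha(o)=1$.

Deciding whether $C$ is satisfiable is NP-hard. Satisfiability of Boolean formulas is NP-hard [4], and each connective takes at most three gates:
$$\neg a=a\downarrow a,\qquad a\vee b=\neg(a\downarrow b),\qquad a\wedge b=\neg a\downarrow\neg b .$$

**Theorem 1** (ordering of rules).

**Proof:** Given $C$ and an integer $N\ge s$, let T consist of the clauses in the appropriate column.

| | Impure propositional | Pure first-answer |
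|---|---|---|
| each input $x$ | `x :- !, fail.` `x.` | `x(0).` `x(1).` |
| each gate $g=a\downarrow b$ | `g :- not(a), not(b).` | `g(Z) :- a(X), b(Y), nor(X,Y,Z).` |
| each $j=1,\dots,N$ | `qj :- o.` | `qj(Z) :- o(Z).` |
| once | | `nor(0,0,1).` `nor(0,1,0).` `nor(1,0,0).` `nor(1,1,0).` |

The sample requires each of `q1`, …, `qN` to return 1. It also requires the atom `q0`, which has no clauses, to fail. The instance has size $|I|\le cN$ for an absolute constant $c$.

*Every ordering evaluates the circuit.* Fix any ordering of T. Let $\alpha(x)=0$ if the two clauses for $x$ are in the order shown, and $\alpha(x)=1$ otherwise. We show by induction that every node $v$ returns $\alpha(v)$.

For inputs, this was observed in Section 2. A propositional gate has one clause, which succeeds if `a` and `b` both fail, and fails otherwise. In a first-answer gate, the calls `a(X)` and `b(Y)` first bind `X` to $\alpha(a)$ and `Y` to $\alpha(b)$. Exactly one `nor` fact matches these values, wherever it has been placed, and it binds `Z` to $\alpha(g)$. This completes the induction.

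Hence every `qj` with $j\ge1$ returns $\alpha(o)$, and the ordering has accuracy
$$
\begin{cases}1&\text{if $\alpha$ satisfies $C$,}\\ 1/(N+1)&\text{otherwise.}\end{cases}
$$
Moreover, every assignment arises from an ordering that moves at most one clause per input.

*The three claims.*

1. Take $N=s$. A perfect ordering exists exactly when $C$ is satisfiable.
2. Take $N=\max(s,\lceil c^{\gamma/(1-\gamma)}\rceil)$, so that $|I|^\gamma\le(cN)^\gamma\le N$. If $C$ is satisfiable, an approximation within $|I|^\gamma$ has accuracy at least $1/N>1/(N+1)$, so its assignment satisfies $C$. Reading off that assignment and testing it therefore decides satisfiability in polynomial time.
3. Take $N=s^{\lceil1/\epsilon\rceil}$. Then $K(|\mathrm T|)\ge N^\epsilon\ge s$, so every assignment can be reached within the permitted number of moves. Again a perfect revision exists exactly when $C$ is satisfiable.

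For membership in NP, guess the moves (no more moves than clauses are ever needed) and evaluate the queries. □ (Theorem 1)

The remaining proofs keep the same sample and modify T, with $|I|$ still $O(N)$. The arguments for claims 1 and 2 apply unchanged once we have two properties:

- **(a)** Each revision determines an assignment $\alpha$, computable in polynomial time, that satisfies $C$ if some `qj` with $j\ge1$ returns 1.
- **(b)** If $C$ is satisfiable, some revision that makes at most one change per input is perfect.

For antecedent ordering, these properties also give claim 3.

**Theorem 2** (ordering of antecedents).

**Proof:** Membership in NP follows as before.

*Propositional context.* Use the theory of Theorem 1. Changing `x :- !, fail.` to `x :- fail, !.` lets Prolog reach the fact `x.`, so that `x` returns 1. Let $\alpha(x)=1$ exactly when this change is made. The order of `not(a)` and `not(b)` does not affect a gate. Every node $v$ therefore returns $\alpha(v)$, which gives (a) and (b).

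*First-answer context.* Replace the two clauses for each input by

```
x(Z) :- p(0,Z), p(1,Z).
```

and put the following facts at the start of the theory, where `e` is a new constant:

```
p(X,X).    p(X,Y).    nor(e,Y,e).    nor(X,e,e).
```

Fix any ordering of the antecedents. Let $\alpha(x)$ be the first argument of the first antecedent in the clause for `x`. That antecedent binds `Z` to $\alpha(x)$, and the other then succeeds by `p(X,Y)`. So `x` returns $\alpha(x)$.

The goal `v(e)` succeeds for every node $v$. It is derivable for inputs by `p(X,Y)`, and then for gates by the instance `nor(e,e,e)`. Prolog finds a derivation because the theory is pure and non-recursive.

We show by induction that every gate $g$ returns $\alpha(g)$ or `e`. When its clause first calls `nor`, each of `X` and `Y` is unbound, equal to `e`, or equal to its correct value $\alpha(a)$ or $\alpha(b)$.

- If both have their correct values, then `nor` is the last antecedent and binds `Z` to $\alpha(g)$.
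- Otherwise, one of the two new `nor` facts matches first and binds `Z` to `e`. Any remaining call to `a` or `b` has an argument that is `e` or unbound. It succeeds, by the previous paragraph or by induction, so `g` returns `e`.

This proves (a). If only input clauses are changed, the first case always applies, which proves (b). □ (Theorem 2)

**Theorem 3** (adding or deleting clauses).

**Proof:** Each case starts from the corresponding theory of Theorem 1.

*Adding, propositional context.* Omit the input clauses, and begin each remaining body with a cut:

```
g :- !, not(a), not(b).        qj :- !, o.
```

Appended clauses for `g` or `qj` are never reached. Given a revision, let $\alpha(x)=1$ exactly when `x` succeeds. This is computable by the assumption of Section 3. By induction, each node $v$ either returns $\alpha(v)$ or runs forever without an answer, so (a) holds. For (b), append the fact `x.` for each true input of a satisfying assignment.

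*Adding, first-answer context.* Replace the clauses for each input by

```
x(1) :- on_x.        x(0).
```

Given a revision, let $\alpha(x)=1$ exactly when `on_x` succeeds, which is computable by the same assumption. Then `x` returns $\alpha(x)$ unless that call runs forever. Each original gate clause, query clause and `nor` fact precedes all appended clauses. The induction of Theorem 1 therefore shows that each node $v$ returns $\alpha(v)$, and each `qj` returns $\alpha(o)$, unless it runs forever without an answer. This gives (a). For (b), append `on_x.` for each true input.

*Deleting, propositional context.* Use two atoms $v^0$ and $v^1$ for each node, and replace the theory by
$$
x^0.\qquad x^1 \text{ :- } \mathtt{not}(x^0).\qquad g^{\,y\downarrow z}\text{ :- }a^y,\,b^z.\quad(y,z\in\{0,1\})\qquad \mathtt{qj}\text{ :- }o^1.
$$
Given a revision, let $\alpha(x)=1$ exactly when the fact $x^0$ is deleted. By induction, $v^y$ can succeed only if $y=\alpha(v)$, so (a) holds. If only facts $x^0$ are deleted, the same induction shows that $v^{\alpha(v)}$ does succeed, which gives (b).

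*Deleting, first-answer context.* Make each query clause check the truth table:

```
qj(Z) :- nor(0,0,1), nor(0,1,0), nor(1,0,0), nor(1,1,0), o(Z).
```

Given a revision, let $\alpha(x)=1$ exactly when `x(0)` is deleted. If some `qj` has an answer, all four `nor` facts survive. In that case each node $v$ either fails or returns $\alpha(v)$. This is immediate for inputs. A gate fails if its clause is deleted or if `a` or `b` fails, and otherwise it combines their first answers as in Theorem 1. This gives (a). For (b), delete `x(0)` for each true input. □ (Theorem 3)

## References

[1] S. Argamon-Engelson and M. Koppel. Tractability of theory patching. *Journal of Artificial Intelligence Research*, 8:39–65, 1998.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and hardness of approximation problems. In *Proceedings of FOCS*, 1992.

[3] W. F. Clocksin. Logic programming and the specification of circuits. Technical Report UCAM-CL-TR-72, University of Cambridge, 1985.

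[4] S. A. Cook. The complexity of theorem-proving procedures. In *Proceedings of STOC*, pages 151–158, 1971.

[5] J. Comer and V. Tannen. The complexity of finding missing answer repairs. arXiv:2601.06764, 2026.

[6] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9(2):25–29, 1977.

[7] G. Governatori, F. Olivieri, S. Scannapieco, and M. Cristani. Revision of defeasible logic preferences. arXiv:1206.5833, 2012.

[8] R. Greiner. The complexity of revising logic programs. *Journal of Logic Programming*, 40, 1999. Theorem numbers refer to the manuscript of January 25, 1999.

[9] S. Sahni and T. Gonzalez. P-complete approximation problems. *Journal of the ACM*, 23(3):555–565, 1976.
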